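# Causal Discovery in Mixtures of DAGs with Bounded-Size Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population whose members follow different causal graphs generates data from a mixture of DAGs. We determine how many interventions are needed to learn which edges occur in at least one component, when an intervention may target at most $s$ of the $n$ variables. For every fixed bound $d\ge2$ on the number of parents and every $s>d$, the answer is $\tilde\Theta((n/s)^d)$ for adaptive algorithms and $\tilde\Theta((n/s)^{d+1})$ for non-adaptive ones. Our algorithms use only pairwise independence tests, while the matching lower bounds hold even if the interventional distributions are given exactly. This answers a question of Varıcı et al. (2024). We also show that the dependence of their intervention size on cycles across components can be removed, but only at a cost exponential in $d$.

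## 1 Introduction

This paper studies how many experiments it takes to learn causal relations when the data come from several causal graphs at once. For a single DAG on $n$ variables, about $n/s$ interventions of size $s$ are necessary and sufficient in the worst case, whatever the degrees (Shanmugam et al., 2015). Many populations are not described by a single DAG. Consider two examples.

**(a)** A tissue sample contains unlabelled cell types. One gene may regulate another in the first type and be regulated by it in the second. Only a few genes can be perturbed together.

**(b)** A computing service switches between hidden operating modes, each with its own dependencies among subsystems. An engineer can safely override only a few subsystems in one test.

In both cases a sample comes from an unknown component, and the goal is to find the edges present in at least one component.

Varıcı et al. (2024) initiated the study of interventions for this task. If a node has $d$ parents across all components, they show that interventions of size $d+1$ suffice to decide its edges, and that conditional independence (CI) tests can need this size. Their algorithm CADIM uses $O(n^2)$ interventions of size at most $d+\tau+1$. Here $\tau$ is the *cyclic complexity*, which measures how much the components disagree about causal order and can be linear in $n$.

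They leave open the problem of lower bounds on the number of interventions of constrained size. In particular, it was not known whether the optimal size is compatible with a polynomial number of interventions.

### 1.1 Our Contributions

We determine the worst-case number of interventions at every feasible size. For fixed $d\ge2$, the following bounds match up to logarithmic factors. Throughout, $c>0$ is a small absolute constant.

| | Upper bound | Lower bound |
|---|---|---|
| Adaptive | $(11n/s)^d\,\mathrm{poly}(d,\log n)$ | $\big(cn/(sd\log n)\big)^d$ |
| Non-adaptive | $(11n/s)^{d+1}\,\mathrm{poly}(d,\log n)$ | $(n/s)^{d+1}/3$ |

The upper bounds (Section 3) depend on neither $\tau$ nor the number of components. At size linear in $n$, which CADIM's worst-case guarantee requires, they replace $O(n^2)$ by a polylogarithm for fixed $d$.

The lower bounds (Section 5.1) apply to every algorithm, including those that use more than CI tests. Their instances have a very large number of components. For CI-based algorithms, two components already force $\Omega(n^d)$ interventions of the optimal size $d+1$ (Section 5.2).

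We also describe the role of $\tau$. For fixed $d$, the cost is $(1+\tau/s)^d$ up to a factor $\tilde O(n^2)$ (Theorem 4.1 and Corollary 5.6). Among CI-based algorithms, CADIM turns out to be optimal in two senses:

- When $\tau=0$ and $d$ is fixed, $\Omega(n^2)$ interventions of size $d+1$ are necessary.
- When $d\ge\log n$, every algorithm with polynomially many interventions needs size $\Omega(d+\tau)$.

### 1.2 Related Work

Saeed et al. (2020) introduced the graphical representation of mixtures that we use and studied observational data. The closest work is Varıcı et al. (2024), whose model we adopt. Parametric assumptions can make the components themselves learnable (e.g., Sood and Shah, 2026), but we make none. Intervention design for one graph has been studied for DAGs (Hyttinen et al., 2013; Shanmugam et al., 2015), with latents (Kocaoglu et al., 2017; Addanki et al., 2020), and with cycles (Mokhtarian et al., 2023).

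Several of our tools are known. Random interventions that contain the parents of a node but omit the node come from Kocaoglu et al. (2017). Addanki and Kasiviswanathan (2021) repeatedly find a distinguishing target by random trials and then apply it to a whole group, in a model where each entity is tested separately. Our sampling rounds resemble those of Clarkson (1995), and their analysis combines Occam's razor (Blumer et al., 1987) with greedy covering as in Haussler (1988). The lower bounds use the principle of Yao (1977).

## 2 Model and Problem Statement

**Notation.** A mixture consists of DAGs $G_1,\dots,G_K$ on a set $V$ of $n$ nodes, a Bayesian network on each, and positive weights. The number $K$ is finite and unknown. The union $H$ of the DAGs may contain cycles. We write $\mathrm{pa}(i)$ for the parents of $i$ in $H$.

**Interventions.** An intervention on $I\subseteq V$ replaces the mechanism of each $v\in I$, in every component, by the same fixed distribution $q_v$. Its size is $|I|$, and the resulting mixture distribution is $p_I$.

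**Faithfulness.** The *$I$-mixture DAG* consists of disjoint copies of $G_1,\dots,G_K$ with the edges into $I$ deleted, and one extra root. The root points to all copies of each node outside $I$ whose mechanism varies across components. Following Varıcı et al. (2024), we assume that whenever $X_A\perp X_B\mid X_C$ under $p_I$, the copies of $C$ d-separate those of $A$ from those of $B$ in this DAG.

> **Assumption:** A faithful mixture with $|\mathrm{pa}(i)|\le d$ for all $i$.
>
> **Access:** Exact CI tests on $p_I$, for chosen sets $I$ with $|I|\le s$.
>
> **Goal:** Recover $H$ using as few interventions as possible.

The bound $d\ge2$ is known, $n\ge d+2$, and $d+1\le s\le n$. An algorithm is *non-adaptive* if it chooses all its interventions in advance.

A directed path *avoids* $I$ if none of its internal nodes lies in $I$. We say that $j$ *reaches $i$ avoiding $I$* if $j\ne i$ and a single component contains such a path from $j$ to $i$. For $j\in I$, the *reach set* $R_I(j)$ consists of the nodes outside $I$ that $j$ reaches avoiding $I$.

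**Lemma 2.1.** *For $j\in I$ and $i\notin I$, the variables $X_j$ and $X_i$ are dependent under $p_I$ if and only if $i\in R_I(j)$.*

*Proof.* If $i\in R_I(j)$, faithfulness gives dependence. Otherwise, in every intervened component, $j$ is a root and not an ancestor of $i$. So in every component $X_j$ has law $q_j$ and is independent of $X_i$. Mixing preserves this. ∎

## 3 Causal Discovery under Bounded In-Degree

This section presents our main algorithm. The proofs are in Appendix A.

Fix a failure probability $\delta\le1/3$ and a sufficiently large absolute constant $C_0$. Set
$$\lambda=\lceil C_0d\ln(n/\delta)\rceil,\qquad b=\lfloor s/(d+1)\rfloor,\qquad r=\lceil n/b\rceil,\qquad M=n\lambda^2 .$$
Then $d+1\le r\le4dn/s$, and so $\binom rd\le(11n/s)^d$.

Consider the nodes that reach $i$ avoiding $I$. Those in $I$ form the *frontier* $T_I(i)$. Those outside $I$ are the *leaks* $L_I(i)$. Both sets are defined whether or not $i\in I$.

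**Lemma 3.1.** *Let $T=T_I(i)$ and $L=L_I(i)$.*

*(a) $\mathrm{pa}(i)\cap I\subseteq T$. If $\mathrm{pa}(i)\subseteq I$, then $T=\mathrm{pa}(i)$ and $L=\emptyset$.*

*(b) $L=L_T(i)$. For every $N\supseteq T$, we have $T_N(i)=T$ if and only if $N\cap L=\emptyset$.*

*(c) Every $t\in T\setminus\mathrm{pa}(i)$ has an edge of $H$ into $L$.*

**Helper Routine.** The routine Frontier$(I)$ intervenes on $\lceil e(d+2)\lambda\rceil$ independent random subsets $I'\subseteq I$. Each subset keeps each node independently with probability $1-1/(d+2)$.

For every $i$, the routine starts from $I\setminus\{i\}$ and deletes each $j$ found independent of $i$ under some $I'$ with $j\in I'$ and $i\notin I'$. Its answer for $i$ is the remaining set if that set has at most $d$ nodes, and "large" otherwise.

**Lemma 3.2.** *With probability at least $1-n^2e^{-\lambda}$, for every $i$, Frontier$(I)$ answers $T_I(i)$ if $|T_I(i)|\le d$ and "large" otherwise.*

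Lemmas 3.3 and 3.5 treat Frontier as error-free. The theorems account for its errors.

### 3.1 Listing the Suspects

Partition $V$ into $r$ blocks of size at most $b$. A *base set* is a union of $d$ distinct blocks. Call Frontier on every base set.

Let $C_i$ be $V\setminus\{i\}$ with $I\setminus T$ removed for every base set $I$ whose answer for $i$ is a set $T$. If $|C_i|\le d$, declare $i$ *resolved*. For unresolved $i$, each distinct answer $T$ of size exactly $d$ gives a *suspect* $\sigma=(T,i)$. We store one base set $I_\sigma$ that produced it.

Write $L(\sigma)=L_T(i)$. The suspect is *right* if $T=\mathrm{pa}(i)$ and *wrong* otherwise.

**Lemma 3.3.** *A resolved node has $C_i=\mathrm{pa}(i)$. An unresolved node has a right suspect. A right suspect has no leaks. For a wrong suspect $\sigma=(T,i)$, the set $T\times L(\sigma)$ contains an edge of $H$.*

Using unions of $d+1$ blocks instead resolves every node.

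**Theorem 3.4.** *A non-adaptive algorithm recovers $H$ with probability at least $1-\delta$ using $(11n/s)^{d+1}\cdot O(d^2\log(n/\delta))$ interventions of size at most $s$.*

### 3.2 From Suspects to Parents

A wrong suspect is exposed by adding one of its leaks to its base set. Adding every block to every base set costs an extra factor $r$. Treating suspects one at a time can be worse, since a base set may have up to $n$ of them.

**Overview of Algorithm Refute.** By Lemma 3.3, one set of at most $dn$ pairs, the edge set of $H$, points to a leak of every wrong suspect. Any small set of pairs with this property would serve equally well. We therefore sample some suspects, find their leaks by group testing, and fit a small set $F$ to the sample. Because $F$ is small, it also works for most unsampled suspects, and it adds few nodes to a typical base set. Group testing fails for a suspect when most pools contain one of its leaks, but then a few pools expose it directly.

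**Algorithm Refute.** Compute the set $\Sigma$ of suspects. If it is nonempty, repeat the following round until a final round is completed.

1. If $|\Sigma|\le M$, list all of $\Sigma$ and make this round final. Otherwise list $M$ independent uniform samples from $\Sigma$.
2. Draw $\lceil8\lambda Mn/b^2\rceil$ independent *pools* and call Frontier on each. A pool is the union of $b$ uniform nodes and the sets $T$ of $b$ uniform list entries, all drawn independently. Let $Z$ be the union of the first $\lambda$ pools.
3. For each listed $\sigma=(T,i)$, let $\hat L(\sigma)$ be $V$ minus all pools that contain $T$ and have answer $T$ for $i$.
4. Greedily choose a set $F\subseteq V\times V$ that meets $T\times\hat L(\sigma)$ for every listed $\sigma$ with $\hat L(\sigma)\neq\emptyset$.
5. For each base set $I$, split $Z\cup\{v:(t,v)\in F\text{ for some }t\in I\}$ into as few pieces $J$ of size at most $b$ as possible. Call Frontier$(I\cup J)$ for each piece. Delete every $\sigma=(T,i)\in\Sigma$ with $I_\sigma=I$ for which some answer for $i$ differs from $T$.

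Output $C_i$ for each resolved node and the surviving suspect for each other node. Every set used has size at most $(d+1)b\le s$.

**Theoretical Guarantees.** Each round removes a constant fraction of the suspects.

**Lemma 3.5.** *No round deletes a right suspect. With probability at least $1-3Mn2^{-\lambda}$, a round makes $O(d^2\lambda^3(11n/s)^d)$ calls, at least halves $|\Sigma|$ if it is not final, and deletes all wrong suspects if it is final.*

**Theorem 3.6.** *With probability at least $1-\delta$, Algorithm Refute recovers $H$ using $(11n/s)^d\cdot O(d^8\log^5(n/\delta))$ interventions of size at most $s$. Its running time is polynomial in $n$ and this bound.*

## 4 Causal Discovery under Bounded Cyclic Complexity

Write $j\Rightarrow i$ if $j$ is a proper ancestor of $i$ in some component, and let $\mathrm{an}(i)=\{j:j\Rightarrow i\}$. Let $S_i$ be a smallest subset of $\mathrm{an}(i)$ whose removal makes $\Rightarrow$ acyclic on $\mathrm{an}(i)$. The cyclic complexity is $\tau=\max_i|S_i|$.

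CADIM intervenes on all of $S_i$ and scans the other ancestors in order. We keep such a scan but guess the blocks of $S_i$ that contain parents. The details are in Appendix B.

**Theorem 4.1.** *A deterministic algorithm recovers $H$ using at most $n+2n^2(5+9\tau/s)^d$ interventions of size at most $s$.*

## 5 Lower Bounds on the Number of Interventions

Our lower bounds concern the worst-case number of interventions of randomized algorithms that succeed with probability at least $2/3$ on every instance.

### 5.1 Arbitrary Algorithms

Here the algorithm receives $p_I$ itself. We first show that this can reveal nothing beyond the reach sets. The proofs are in Appendix C.

**Lemma 5.1.** *For every loopless digraph $H$ on $V$ and all sufficiently small $\varepsilon>0$, there is a faithful mixture on $\{\pm1\}^V$ with union graph $H$, strictly positive mechanisms and uniform $q_v$, with the following properties. The set $R_I(j)$ consists of the nodes outside $I$ to which $j$ has a path in $H$ avoiding $I$. Moreover,*
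$$2^np_I(x)=1+\varepsilon\sum_{\{u,v\}\subseteq V\setminus I}x_ux_v+\varepsilon\sum_{j\in I}\ \sum_{i\in R_I(j)}x_jx_i, \tag{1}$$
*where the first sum is over pairs of distinct nodes.*

Since $q_v$ has full support, choosing the values assigned to $I$ gives no further information.

**Outline of the Lower Bound.** Hiding the parents of one node in a known sparse graph is not enough for large $s$. Most candidates have few children, and intervening on those children tests the candidate directly. We therefore hide the children as well, using a random graph in which the hidden edges provide detours for one another. A learner can uncover the surroundings of a few nodes, but we show that this does not spread.

**Theorem 5.2.** *Every adaptive algorithm, even one given the distributions $p_I$, needs at least $\big(cn/(sd\log n)\big)^d$ interventions of size at most $s$.*

**Theorem 5.3.** *Every non-adaptive algorithm, even one given the distributions $p_I$, needs at least $(n/s)^{d+1}/3$ interventions of size at most $s$.*

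### 5.2 Two Components

For CI-based algorithms, the exponential dependence on $d$ already appears at $K=2$. The proofs are in Appendix D.

**Lemma 5.4.** *Any two DAGs on $V$ are the components of a faithful mixture whose CI statements under $p_I$ are a fixed function of $I$ and $(R_I(j))_{j\in I}$.*

**Theorem 5.5.** *On mixtures of two DAGs, an adaptive CI-based algorithm with interventions of size at most $s$ needs at least*

*(a) $(n/s)^{\lfloor d/2\rfloor}/(3n)$ interventions;*

*(b) $(cn/s^2)^d$ interventions;*

*(c) $(cn/s^2)^2$ interventions, even if $\tau=0$ is promised.*

Applying Theorems 5.2 and 5.5(a) to $\tau$ nodes, with the other nodes isolated, gives the following.

**Corollary 5.6.** *Let $d+2\le\tau\le n$. Mixtures of cyclic complexity at most $\tau$ require $\big(c\tau/(sd\log\tau)\big)^d$ interventions. If $d\ge\log n$, a CI-based algorithm using $n^{O(1)}$ interventions needs $s=\Omega(\tau)$, even for $K=2$.*

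## 6 Conclusion

For a single DAG, the number of interventions of size $s$ is nearly linear in $n/s$. For a mixture, we have shown that the exponent is the number of parents, and that adaptivity saves exactly one factor of $n/s$, up to logarithms. Our results assume exact tests and leave those logarithmic factors open. The exact trade-off for a fixed number of components and growing $s$ also remains open.

---

# Appendix

## A Missing Details from Section 3

**Proof of Lemma 3.1.** All paths below end at $i$ and lie in one component.

(a) A single edge avoids every set. The last internal node of a longer path is a parent of $i$. Both claims follow.

(b) If a path has an internal node in $I$, the last such node belongs to $T$. Thus a path avoids $I$ exactly when it avoids $T$. The nodes reaching $i$ avoiding $T$ are therefore $T\cup L$, and $L_T(i)=L$.

The internal nodes of these paths lie in $L$. If $N\supseteq T$ misses $L$, the paths avoiding $N$ are the same paths, so $T_N(i)=(T\cup L)\cap N=T$. If instead $v\in N\cap L$, take a path from $v$ avoiding $I$. All its nodes before $i$ lie in $L$. The last of them in $N$ belongs to $T_N(i)\setminus T$.

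(c) Take a path from $t$ avoiding $I$. Since $t$ is not a parent, the second node is internal and hence lies in $L$. ∎

**Proof of Lemma 3.2.** A path avoiding $I$ avoids every $I'\subseteq I$. By Lemma 2.1, no member of $T=T_I(i)$ is deleted. This settles the case $|T|>d$.

Suppose $|T|\le d$, and let $j\in I\setminus(T\cup\{i\})$. A subset $I'$ contains $T\cup\{j\}$ and omits $i$ with probability at least
$$\Big(1-\frac1{d+2}\Big)^{d+1}\frac1{d+2}\ge\frac1{e(d+2)}.$$
In that case $T_{I'}(i)=T$ by Lemma 3.1(b), so $j$ is deleted. Hence $j$ survives with probability at most $e^{-\lambda}$. Take a union bound over $(i,j)$. ∎

**Proof of Lemma 3.3.** Lemma 3.1(a) gives $C_i\supseteq\mathrm{pa}(i)$. Any $d$ nodes lie in a common base set. If $|\mathrm{pa}(i)|<d$, each non-parent $j$ is removed by a base set containing $\mathrm{pa}(i)\cup\{j\}$, so $C_i=\mathrm{pa}(i)$. If $|\mathrm{pa}(i)|=d$ and $|C_i|\le d$, equality also holds.

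An unresolved node thus has exactly $d$ parents, and a base set containing them yields a right suspect. It has no leaks by Lemma 3.1(a). A wrong suspect has $|T|=d$ and $T\ne\mathrm{pa}(i)$, so $T$ contains a non-parent. Lemma 3.1(c) supplies the edge. ∎

**Proof of Theorem 3.4.** Call Frontier on all $\binom r{d+1}\le(11n/s)^{d+1}$ unions of $d+1$ blocks, and define $C_i$ from these calls. Every set $\mathrm{pa}(i)\cup\{j\}$ lies in one union, so $C_i=\mathrm{pa}(i)$ if no call errs. Each call uses $O(d\lambda)$ interventions chosen in advance. The total error probability is $n^{O(d)}e^{-\lambda}\le\delta$. ∎

**Proof of Lemma 3.5.** Say that a pair $(F,Z)$ *refutes* $\sigma=(T,i)$ if $Z$ meets $L(\sigma)$ or $F$ meets $T\times L(\sigma)$. Since $T\subseteq I_\sigma$, Lemma 3.1(b) shows that Step 5 deletes every refuted suspect. It also shows that a suspect without leaks is never deleted.

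*Finding the leaks.* Fix the list and a listed $\sigma$. Lemma 3.1(b) gives $\hat L(\sigma)\supseteq L(\sigma)$. Call $\sigma$ *quiet* if a random pool misses $L(\sigma)$ with probability at least $1/2$.

If $\sigma$ is not quiet, $Z$ meets $L(\sigma)$ except with probability $2^{-\lambda}$.

Suppose $\sigma$ is quiet and $v\notin L(\sigma)$. Condition on a pool missing $L(\sigma)$. Its $2b$ draws remain independent, and are uniform over the nodes or entries that miss $L(\sigma)$. These include $v$ and $\sigma$. For $k\ge b$ we have $1-(1-1/k)^b\ge b/(2k)$. So a pool misses $L(\sigma)$ and contains $T\cup\{v\}$ with probability at least
$$\frac12\cdot\frac b{2M}\cdot\frac b{2n}.$$
Such a pool removes $v$ from $\hat L(\sigma)$. Hence $v$ remains with probability at most $e^{-\lambda}$.

Except with probability $Mn2^{-\lambda}$, then, every quiet listed suspect has $\hat L=L$, and every other listed suspect has a leak in $Z$. Assume this event.

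*Size of $F$.* Right suspects are quiet, so they impose no constraint in Step 4. By Lemma 3.3, the at most $dn$ edges of $H$ satisfy all the constraints. Greedy covering of at most $M$ constraints is within a factor $1+\ln M$ of optimal (Chvátal, 1979). Therefore $|F|\le dn(1+\ln M)\le dn\lambda$. Moreover, $(F,Z)$ refutes every wrong listed suspect. This proves the claim about deletions in a final round.

*Unlisted suspects.* The number of pairs $(F,Z)$ with $|F|\le dn\lambda$ and $Z\subseteq V$ is at most
$$2^n(n^2+1)^{dn\lambda}\le\exp(n+3dn\lambda\ln n)\le e^{M/8}.$$
Suppose a fixed pair leaves more than $|\Sigma|/4$ wrong suspects unrefuted. The $M$ samples miss all of them with probability at most $e^{-M/4}$. So, except with probability $e^{-M/8}\le2^{-\lambda}$, no such pair refutes all wrong listed suspects. There are at most $n$ right suspects. A non-final round therefore leaves at most $n+|\Sigma|/4\le|\Sigma|/2$ suspects.

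*Number of calls.* Step 2 makes $O(\lambda^3r^2)$ calls, and $r^2\le d^2(11n/s)^d$ because $d\ge2$. Each node lies in a fraction $d/r$ of the base sets. Since $rb\ge n$ and $|Z|\le\lambda(d+1)b$, Step 5 makes at most
$$\binom rd\Big(1+\frac{|Z|}b+\frac dr\cdot\frac{|F|}b\Big)=O\Big(d^2\lambda\binom rd\Big)$$
calls. ∎

**Proof of Theorem 3.6.** First run the algorithm with an error-free Frontier. Initially $|\Sigma|\le n^{d+1}$. If each round satisfies Lemma 3.5, there are at most $\lambda$ rounds and $O(d^2\lambda^4(11n/s)^d)$ calls. Exactly the right suspects survive, so the output is $H$ by Lemma 3.3.

The actual run agrees with this run until a call errs. By Lemmas 3.2 and 3.5, the total failure probability is at most $n^{O(d)}\lambda^42^{-\lambda}\le\delta$ for large $C_0$. Each call uses $O(d\lambda)$ interventions, which gives the stated bound. We stop the algorithm if it exceeds this bound. All steps are polynomial in $n$ and the number of calls. ∎

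## B Missing Details from Section 4

**Proof of Theorem 4.1.** By Lemma 2.1, the $n$ single-node interventions reveal $\Rightarrow$. For each $i$, compute $S_i$ and split it into at most $\lceil\tau/b\rceil$ blocks of size at most $b$. Order $\mathrm{an}(i)\setminus S_i$ so that $p$ precedes $j$ whenever $j\Rightarrow p$.

For every choice of at most $d$ blocks, let $A$ be their union and make two passes.

1. For each $j\in\mathrm{an}(i)\setminus S_i$ in order, intervene on $A\cup\{j\}$. Add $j$ to $A$ if $X_j$ and $X_i$ are dependent.
2. For each $j\in\mathrm{an}(i)$, intervene on $A\cup\{j\}$. Mark $j$ if $X_j$ and $X_i$ are independent.

Abandon a choice if an intervention would exceed size $s$. Output the members of $\mathrm{an}(i)$ that are never marked. No parent is ever marked.

Consider the choice consisting of exactly the $k$ blocks that contain a parent. The first pass adds every parent it examines. Suppose it adds a non-parent $j$. Then a path from $j$ to $i$ avoids $A$, and its last internal node is a parent $p\notin A$ with $j\Rightarrow p$. If $p\in S_i$, it was in $A$ from the start. Otherwise it was examined and added before $j$. Both cases are contradictions.

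So all interventions for this choice have size at most $kb+(d-k)+1\le s$. The first pass ends with $A\supseteq\mathrm{pa}(i)$, and the second marks every non-parent by Lemma 3.1(a).

Since $\lceil\tau/b\rceil\le3d\tau/s+1$, the number of choices is at most $\binom{\lceil\tau/b\rceil+d}d\le(5+9\tau/s)^d$. Each uses at most $2n$ interventions. ∎

## C Missing Details from Section 5.1

Fix $I$ and a conditioning set $C$. A node $u\notin C$ is *exposed* if $u\notin I$, or if $u\in I$ and $R_I(u)$ meets $C$. Distinct nodes $u,v\notin C$ are *linked* if both are exposed, or if one is in $I$ and has the other in its reach set.

**Claim C.1.** *Suppose that, for all $I$ and $C$, every linked pair is dependent given $X_C$ under $p_I$. Then the mixture is faithful. Moreover, $X_A\perp X_B\mid X_C$ holds exactly when no pair in $A\times B$ is linked.*

*Proof.* Let $u$ be unexposed. Its copies are roots of the $I$-mixture DAG and have no descendant among the copies of $C$. On a path leaving such a copy, the first collider would be one of its descendants and would block the path. So every open path from it is directed and ends at a copy of a node of $R_I(u)$. Thus d-connected pairs are linked, which proves faithfulness.

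If no pair in $A\times B$ is linked, one side, say $A$, has no exposed node. Then $A\subseteq I$, and the reach sets of its nodes miss $B\cup C$. In each component, $X_A$ has the same law and is independent of $X_{B\cup C}$. This persists in the mixture. The converse is the hypothesis. ∎

**Proof of Lemma 5.1.** Put $z_v=\mathbf 1\{v\notin I\}$ and $z_W=\prod_{v\in W}z_v$. The indicator that $j\in I$, $i\notin I$, and $H$ has a path from $j$ to $i$ avoiding $I$ is
$$(1-z_j)\Big(1-\prod_\gamma\big(1-z_{\gamma\setminus\{j\}}\big)\Big),$$
where $\gamma$ ranges over the simple paths from $j$ to $i$ in $H$. Expand the product. The right side of (1), with reachability taken in $H$, becomes $1$ plus $\varepsilon$ times a finite sum of terms $\pm x_ix_jz_{W'}$ of two types:

1. $W'=W$, where $j$ has an edge into $W$;
2. $W'=W\cup\{j\}$.

In both types $i\in W$, $j\notin W$, and every node of $W$ has a path to $i$ inside $W$. The first sum in (1) has type 2 with $W=\{i\}$.

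*Realizing one term.* Choose a spanning tree of $W$ in $H$ directed towards $i$. For type 1, add an edge of $H$ from $j$ into $W$. Let $y_v$ be the product of $x_v$ and the values of the parents of $v$ in this tree. In both types, every variable other than $x_i$ and $x_j$ cancels in $\prod_{v\in W'}y_v$, so this product equals $x_ix_j$.

For $U\in\{\pm1\}^{W'}$, define a Bayesian network on this tree. A node $v\in W'$ has conditional probability $\frac12(1+U_vy_v/2)$. All other nodes are fair coins. Under intervention $I$, its density relative to the uniform law is
$$\prod_{v\in W'}(1+z_vU_vy_v/2).$$
Average over the $U$ whose coordinates multiply to the sign of the term. A product of coordinates over a nonempty proper subset of $W'$ has mean zero. The average density is therefore $1\pm2^{-|W'|}x_ix_jz_{W'}$.

Give this group of components total weight $\varepsilon2^{|W'|}$. Do this for every term, and give the remaining weight to independent fair coins. For small $\varepsilon$, this is a mixture with the required density.

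*The graph.* Every component is a subgraph of $H$. Conversely, suppose $j\in I$, $i\notin I$, and $H$ has a path from $j$ to $i$ avoiding $I$. The density makes $X_j$ and $X_i$ dependent. By the direction of Lemma 2.1 that does not use faithfulness, $i\in R_I(j)$. So the reach sets are as claimed. Taking $I=V\setminus\{i\}$ shows that every edge of $H$ occurs in a component.

*Faithfulness.* Assume $\varepsilon<n^{-2}$, and let $u,v$ be linked. Given $X_C=\mathbf 1$, their law is proportional to $\kappa+\alpha x_u+\beta x_v+\theta x_ux_v$, where $\kappa\ge1$ and $\theta\in\{0,\varepsilon\}$. Here $\alpha/\varepsilon$ and $\beta/\varepsilon$ count the nodes of $C$ paired in (1) with $u$ and with $v$. Independence would require $\kappa\theta=\alpha\beta$.

If $\theta=\varepsilon$, this fails because $\alpha\beta\le n^2\varepsilon^2<\varepsilon$. If $\theta=0$, both nodes are exposed and one of them, say $u$, is in $I$. Some $w\in C\setminus I$ lies in $R_I(u)$, so $\alpha>0$. If $v\notin I$, it is paired with $w$. If $v\in I$, it is paired with a node of $C$ because it is exposed. Thus $\beta>0$, and independence fails again. Claim C.1 applies. ∎

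We use one $\varepsilon$ for all digraphs on $V$. An algorithm then learns only the reach sets. In particular, observational data reveal nothing, so a claimed lower bound that is at most $1$ holds trivially.

**Proof of Theorem 5.2.** Let $D=\lceil64d\ln n\rceil$ and $m=\lfloor n/(2D)\rfloor$. If $s>m/4$, the claimed bound is at most $1$. Assume $s\le m/4$. It suffices to rule out algorithms with $Q\le(m/s)^d/(64d)$ interventions. By Yao's principle, we may fix a deterministic algorithm and draw $H$ at random.

*The instance.* Take $m$ disjoint binary trees with $D$ leaves each, directed towards their roots. Call the roots *hubs* and identify them with $[m]$. Each leaf independently draws a uniform tuple from $[m]^d$ and takes the hubs in its tuple as parents. The remaining nodes are isolated. All in-degrees are at most $d$.

*Information given away.* Let $I_t$ be the $t$-th intervention and $B_t$ the set of hubs whose trees meet $I_t$. Then $|B_t|\le s$. A hub is *heavy* at time $t$ if it belongs to more than $\frac14(m/s)^{d-1}$ of $B_1,\dots,B_t$, and *light* otherwise. There are at most $4Qs^d/m^{d-1}\le m/(16d)$ heavy hubs.

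Let $\Gamma_t\subseteq[m]^d$ consist of $B_1^d\cup\dots\cup B_t^d$ and all tuples with a heavy entry. These sets increase with $t$, and
$$|\Gamma_t|\le\Big(\frac1{64d}+\frac1{16}\Big)m^d\le\frac{m^d}8. \tag{2}$$
For a light hub $u$, the number of tuples in $\Gamma_t$ with first entry $u$ is at most
$$\tfrac14(m/s)^{d-1}s^{d-1}+\tfrac1{16}m^{d-1}\le\tfrac12m^{d-1}. \tag{3}$$
A leaf is *open* at time $t$ if its tuple is in $\Gamma_t$, and *closed* otherwise. The *known* edges are the tree edges and the edges into open leaves.

*A simulator.* At time $t$, a simulator is told the tuples of the open leaves. For $j\in I_t$, it finds the set $A$ of nodes reachable from $j$ along known edges, with all nodes after $j$ outside $I_t$.

- If $A\cup\{j\}$ contains no light hub, it reports $A$ as the reach set.
- Otherwise it adds to $A$ all closed leaves outside $I_t$, and all nodes reachable from them along known edges outside $I_t$, and reports the result.

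Run the algorithm against the simulator. The event that the simulator has a given view at time $t$ fixes the open tuples and requires each other tuple to lie outside $\Gamma_t$. Given the view, the closed tuples are therefore independent and uniform outside $\Gamma_t$.

*Most leaves stay closed.* Think of the simulator as inspecting the elements of $[m]^d$ one at a time and learning which leaves carry each. After the run, let it inspect the remaining elements too. At the $k$-th inspection, each leaf not yet found is found independently with probability $1/(m^d-k+1)$, whatever the past. So the times at which the leaves are found are independent and uniform on $[m^d]$.

By (2), an open leaf is found by time $m^d/8$. Except with probability $m2^D8^{-D/2}=m2^{-D/2}$, every tree thus has at least $D/2$ closed leaves throughout the run.

*The simulator is accurate.* Fix a view at time $t$ in which every tree has at least $D/2$ closed leaves. Let $G$ be the set of light hubs outside $B_t$, so that $g=|G|\ge m/2$. Draw an arrow from a light hub $u$ to $p\in G$ if a closed leaf of $p$ has first entry $u$. By (3), each closed leaf has first entry $u$ with probability at least $1/(2m)$.

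A fixed $k$-subset of $G$ has no arrow to the rest of $G$ with probability at most
$$\exp\Big(-\frac{k(g-k)D}{4m}\Big)\le\exp\Big(-\frac{\min(k,g-k)D}{16}\Big).$$
A fixed light hub has no arrow into $G$ with probability at most $e^{-D/8}$. Sum over subsets and hubs. Except with probability $5me^{-D/16}$, the arrows make $G$ strongly connected and every light hub has an arrow into $G$.

On this event the reports are correct. Every unknown edge goes from a light hub to a closed leaf. So a report of the first kind is exact, and a report of the second kind contains the true reach set.

For the reverse inclusion, $j$ is or reaches a light hub. The trees of $G$ miss $I_t$, so following arrows shows that $j$ reaches all of $G$. Every closed leaf has a parent in $G$, since its tuple has no heavy entry and is not in $B_t^d$. Hence $j$ reaches every closed leaf outside $I_t$, and so every reported node.

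*The output is probably wrong.* The exceptional events have total probability at most $m2^{-D/2}+5Qme^{-D/16}<1/10$. Outside them, the real and simulated runs coincide and a closed leaf remains.

The simulated output is determined by the view. To be correct, it must assign a given closed leaf at most $d$ parents, one of which is the first entry of its tuple. By (2), this has conditional probability at most $\frac87\cdot\frac dm\le\frac27$. The success probability is less than $\frac1{10}+\frac27<\frac23$. ∎

**Proof of Theorem 5.3.** Choose uniformly a set $W$ of $d+1$ nodes, a node $w\in W$, and a node $i\notin W$. Let $H$ contain all edges in both directions within $W$, and the edges from $W\setminus\{w\}$ to $i$. All in-degrees are at most $d$. Apply Lemma 5.1.

Suppose $W\not\subseteq I$. Every $j\in I\cap W$ has reach set $(W\cup\{i\})\setminus I$. For $j=w$, the path to $i$ passes through a node of $W\setminus I$. All other reach sets are empty. So, given $W$ and $i$, the answers do not depend on $w$ unless some intervention contains $W$.

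A fixed intervention contains $W$ with probability at most $(s/n)^{d+1}$. With $Q$ interventions, the success probability is at most $Q(s/n)^{d+1}+1/(d+1)$. Since $d\ge2$, the bound follows. ∎

## D Missing Details from Section 5.2

**Proof of Lemma 5.4.** Use $\{0,1\}$-valued variables and uniform $q_v$. For each $I$, $C$ and linked pair $u,v$, consider the determinant of the table $p_I(X_u=\cdot,X_v=\cdot,X_C=\mathbf 1)$. It is a polynomial in the mixing weight and the conditional probabilities.

We give a parameter value at which it is nonzero. Finitely many nonzero polynomials have a common non-root in the interior of the parameter space, so Claim C.1 then completes the proof. Paths below lie in the intervened components, and unspecified mechanisms are fair coins.

Suppose a component has a directed path between $u$ and $v$ that misses $C$. Give this component weight $1$ and copy values along the path. Then $X_u=X_v$ is a fair coin given $X_C$, so the determinant is nonzero.

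Otherwise both nodes are exposed. Use equal weights, and assign a component to each $a\in\{u,v\}$ as follows.

- If $a\notin I$, assign component 1 and set $X_a=1$ there.
- If $a\in I$, assign a component with a directed path from $a$ to $C$, and stop the path at its first node in $C$. This path misses the other node of the pair, since the previous case does not apply.

In each component, let every non-initial node of the chosen paths be the AND of its predecessors on them. The event $X_C=\mathbf 1$ has positive probability in both components. Given this event, each of $X_u,X_v$ equals $1$ in its assigned component and is an independent fair coin in the other.

If the assignments agree, the table is a nontrivial mixture of a point mass and the uniform law. If they differ, $(0,0)$ has mass zero while $(0,1)$ and $(1,0)$ have positive mass. Both determinants are nonzero. ∎

**Proof of Theorem 5.5.** By Lemma 5.4, the algorithm learns only reach sets. Each part uses the same observation. Suppose $H$ is uniform over at least three graphs, and each $I$ has a fixed default answer that is wrong with probability at most $\eta$. A deterministic algorithm with $Q$ interventions departs from its run on the default answers with probability at most $Q\eta$. Its success probability is thus at most $Q\eta+1/3$, so $Q\ge1/(3\eta)$.

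(a) Let $h=\lfloor d/2\rfloor$ and order $V$ uniformly at random. In $G_1$ each node points to the next $h$ nodes, and in $G_2$ to the previous $h$. If $I$ contains no $h$ consecutive nodes, one can step over it in either direction, so $R_I(j)=V\setminus I$ for all $j\in I$. This default is wrong with probability at most $n(s/n)^h$.

For (b) and (c), let $m=\lfloor n/(4s+4)\rfloor$. We may assume $m>s$, since otherwise the bounds are at most $1$. Take hubs $1,\dots,m$, each the root of a binary tree with $2s+2$ leaves, directed towards the root. Both components contain the tree edges. For $0<|u-p|\le s+1$, add an edge from hub $u$ to a separate leaf of hub $p$. Put it in $G_1$ if $u<p$ and in $G_2$ otherwise. Both graphs are acyclic, and all in-degrees in their union are at most $2$.

Let $B$ be the set of hubs whose trees meet $I$, so $|B|\le s$. Every hub $u$ reaches every other hub $p\notin B$ avoiding $I$. Indeed, one can step through the hubs outside $B$ between $u$ and $p$, in steps of length at most $s+1$.

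(b) Add to both components a sink $z$ whose parents are a uniform $d$-set $P$ of hubs. Only the membership of $z$ in reach sets can depend on $P$. If $z\notin I$ and $P\not\subseteq B$, then $z\in R_I(j)$ exactly when $j$ is a hub or its reach set contains the root of its own tree. This does not depend on $P$. Hence $\eta\le\Pr[P\subseteq B]\le(s/m)^d$.

(c) Keep $G_1$ and give each hub $p$ a new sink child $z_p$ in it. Replace $G_2$ by the single edge $u\to z_p$, for a uniform pair of hubs $u<p$. The union is acyclic, so $\tau=0$. Take the reach sets of $G_1$ as the default. The hidden edge changes them only if $u\in I$ and $p\in B$, which requires $\{u,p\}\subseteq B$. Hence $\eta\le(s/m)^2$. ∎
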